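# How Much History Does Keep-Alive Caching Need for the Hawkes Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many past requests a keep-alive cache must look at when arrivals follow a stationary linear Hawkes process. The optimal policy uses the parameters of the process and its entire history. We give one randomized policy that uses only the last $k$ request times and knows nothing about the process. Its cost is within a factor $1+O(k^{-1/4}\log^2 k)$ of optimal whenever the excitation function is completely monotone, a class that includes exponentials and power laws. The constant is absolute, however long the memory of the process and however close it is to criticality. The exponent $1/4$ is optimal for this class, even among policies that know the process. For arbitrary nonincreasing excitation functions we obtain the factor $1+O(k^{-1/6}\log k)$. Without monotonicity, no value of $k$ gives a bounded factor.

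## 1 Introduction

After a serverless application finishes running, its provider must decide how long to leave it in memory. Idle memory is costly, and so is the cold start that follows an early eviction. Narayana and Kash [2023] showed that the optimal policy keeps the application exactly when the hazard rate of the next request exceeds the ratio of these two costs. They applied this rule to Hawkes processes with exponential excitation, in which each request makes further requests more likely.

The rule needs a fitted model of each application, and it depends on every past request. In their experiments on Azure traces, Narayana and Kash fit parameters on a day of data and evaluate the rule on at most 200 past requests. They also find that a tuned Time-to-Live (TTL), which uses no history, performs well. However, their guarantees for policies without history are constant factors, as large as 2. This leaves open whether some fixed amount of history brings the cost within $1+\varepsilon$ of optimal for all applications at once.

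There are reasons for doubt. Almost all of the intensity may come from requests older than the last $k$, and for this reason truncating the optimal rule can lose an unbounded factor. The last $k$ requests may all lie in one short burst. The optimal cost per request may also be arbitrarily small, so an additive regret bound does not give an approximation factor.

We show that a fixed amount of history is nevertheless enough. For stationary Hawkes processes with completely monotone excitation,

$$\tilde\Theta(\varepsilon^{-4})\ \text{ past requests are necessary and sufficient for a factor } 1+\varepsilon .$$

The upper bound is attained by a single policy that is told nothing about the process. The lower bound holds for policies that are told all of its parameters. For policies that are not told the parameters, it already holds with exponential excitation. We also show that $\tilde O(\varepsilon^{-6})$ requests suffice for every nonincreasing excitation function.

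The exponent comes from critical branching. Near criticality, a burst has more than $s$ requests with probability of order $s^{-1/2}$, so $k$ requests may contain only about $\sqrt k$ bursts. The rate at which bursts begin can then be estimated only to within $k^{-1/4}$. The upper bound rests on a converse. Our policy pays for learning only after a long idle period. After such a period, the next $k$ requests typically cost even the optimal policy about $\sqrt k$ or more.

## 2 Related Work

Closest to our work are Narayana and Kash [2023], whose model we use, and Narayana and Kash [2026], who learn keep-alive windows by exponential weights. The latter compete with the best of finitely many fixed windows, while we compete with the optimal history-dependent policy. Shahrad et al. [2020] choose windows from a histogram of past idle times. For caches of fixed size, O'Neil et al. [1993] evict using the last $K$ request times, and Carrasco et al. [2024] show that ranking objects by stochastic intensity is optimal among causal policies.

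A single keep-alive decision is a ski rental problem, for which randomization gives the factor $e/(e-1)$ [Karlin et al., 1994]. Krishnan et al. [1999] learn from $k$ bounded i.i.d. idle times with additive error $O(\sqrt{\log k/k})$. In contrast, our idle times are dependent and our guarantee is multiplicative.

Sharan et al. [2018] show that $k$ past observations give average prediction error $O(\sqrt{I/k})$, where $I$ is the mutual information between past and future. We share their view that a short window can replace a long history, but we assume no bound on $I$. Other work treats estimation of Hawkes processes [Donnet et al., 2020; Herrera-Marín, 2026] and their control through Markov approximations [Khabou and Talbi, 2025; Bielecki et al., 2026]. We know of no earlier keep-alive guarantee with bounded history that tends to 1 uniformly over Hawkes processes, even exponential ones.

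Our learning tools are standard. We use a Bayesian mixture averaged over sample sizes [Yang and Barron, 1999], and we analyze it with the volume argument of Blum and Kalai [1999]. Lemma 2 is a point process version of the idea that logarithmic loss yields decision bounds that scale with the optimal cost [Foster and Krishnamurthy, 2021]. The new ingredients are the branching argument that makes the guarantee uniform and multiplicative, and the lower bounds.

## 3 Model

**Arrivals.** Requests arrive at times $t_j$, with inter-arrival times $x_j=t_j-t_{j-1}$. They form a stationary Hawkes process with intensity
$$\lambda(t)=\lambda_0+\sum_{t_j<t}\phi(t-t_j),\qquad \lambda_0>0,\quad \phi\ge0,\quad a=\int_0^\infty\phi<1 .$$
The mean rate is $\Lambda=\lambda_0/(1-a)$. The excitation function $\phi$ is *completely monotone* if $\phi(x)=\int_{[0,\infty)} e^{-\beta x}\nu(d\beta)$ for some measure $\nu\ge0$. Examples are sums of exponentials with positive weights and the power laws $\alpha(x+b)^{-1-s}$. The *age* at time $t$ is the time since the last request before $t$.

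**Cache Policy.** After each request, a policy chooses a function $\pi(x)\in\{0,1\}$ that says whether the application is cached at age $x$. The policy has *memory $k$* if this choice depends only on fresh randomness and on the last $k$ request times, measured relative to the latest one. A TTL has memory 1. Memory here measures how far back the data go. It does not measure storage, since a known exponential intensity can be tracked with one real number.

**Cost of a Cache Policy.** Caching costs $c_p$ per unit time and a cold start costs $c_{cs}$. We choose units so that $c_p=c_{cs}=1$, which preserves our classes of processes. An inter-arrival of length $x$ then costs $\int_0^x\pi+1-\pi(x)$. We write $\mathrm{cost}(\pi)$ for the expected cost per request and $\mathrm{opt}$ for its minimum over all policies that know the process and the whole history. Expectations per request are under the Palm distribution, for which $(x_j)$ is stationary.

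Throughout, $k$ is larger than a suitable absolute constant, and all implied constants are absolute.

## 4 Near-Optimal Policies with Bounded Memory

We begin by restating the characterization of Narayana and Kash [2023]. We then define our policies and bound their cost in Theorem 5. Proofs are in the Appendix.

**Lemma 1.** *Let $c(t)=1$ if the application is cached at time $t$, and $c(t)=\lambda(t)$ otherwise. Given the history, the expected cost of the $j$-th inter-arrival is the expectation of $\int_{t_{j-1}}^{t_j}c(t)\,dt$. Caching exactly when $\lambda(t)>1$ is optimal. Under the time-stationary distribution,*
$$\Lambda\cdot\mathrm{cost}(\pi)=\mathbb E\,c(0),\qquad \Lambda\cdot\mathrm{opt}=\mathbb E\min\{1,\lambda(0)\}.$$

The obvious policy with memory $k$ applies this rule with only the last $k$ terms of the intensity. It can fail badly. Take $\lambda_0=1/2$ and $\phi(x)=\alpha e^{-\alpha x/a}$ with $\alpha=1/(4k)$. The truncated intensity never exceeds $3/4$, so every request is a cold start. Yet $\mathrm{opt}\le1/\Lambda=2(1-a)$, which tends to 0 as $a\to1$. A good policy must infer the effect of the requests it cannot see.

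### 4.1 A Two-Phase Policy

We first describe a procedure for a block of requests $t_0,\dots,t_k$ that sees nothing before $t_0$. It uses a family $K$ of nonnegative, nonincreasing, right-continuous functions on $[1/k,\infty)$ and a cap $M\ge4$.

**Phase 1.** Use a keep-alive window of length 1 until some inter-arrival exceeds 1. Let $x_i$ be the first that does, and put $\sigma=t_i$. If there is none in the block, Phase 1 lasts throughout.

**Phase 2.** Let $\mathcal O$ be the set of times in $(\sigma,t_k]$ whose age lies in $(1/k,k]$. Each $w=(f_1,f_2)\in K^2$ gives a candidate intensity on $\mathcal O$,
$$\lambda_w(t)=\min\Big\{M,\ k^{-3}+f_1(t-\sigma)+\sum_{\sigma\le t_j<t}f_2(t-t_j)\Big\}.$$
Here $f_2$ stands for $\phi$, and $f_1$ stands for the background together with all requests before $\sigma$. The logarithmic loss of an intensity $u$ before time $t$ is
$$\ell_t(u)=\int_{\mathcal O\cap(\sigma,t)}u(s)\,ds-\sum_{t_j\in\mathcal O\cap(\sigma,t)}\log u(t_j).$$
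With $\Pi$ the uniform distribution on $K^2$, the predicted intensity is
$$\hat\lambda(t)=\frac{\int\lambda_w(t)\,e^{-\ell_t(\lambda_w)}\,\Pi(dw)}{\int e^{-\ell_t(\lambda_w)}\,\Pi(dw)}. \tag{1}$$
The application is cached if the age is at most $1/k$, or if $t\in\mathcal O$ and $\hat\lambda(t)>1$.

On the part of $\mathcal O$ between two requests, the denominator of (1) is a mixture of log-convex functions of $t$, and so is log-convex. Hence $\hat\lambda$ is nonincreasing there, as in Proschan [1963]. The procedure therefore uses a single keep-alive window and never pre-warms.

To obtain a policy with memory $k$, draw $J$ uniformly from $\{1,\dots,k\}$ after each request. Then treat the next inter-arrival as the $J$-th of a block. By stationarity, the cost of this policy is $1/k$ times the expected cost of a block.

### 4.2 Two Families of Candidates

**The policy $\pi_k^{\rm cm}$.** Split $[1/k,k^3]$ into $O(\log k)$ intervals $[y,2y)$, with the last one cut off at $k^3$. Let $K$ consist of the functions
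$$f(x)=b+\int_{\min\{x,k^3\}}^{k^3}p(y)\,dy,\qquad b\ge0,\quad p\ge0,\quad f(1/k)\le2k,$$
where $p$ is a polynomial of degree less than $n=\lceil9\log_2k\rceil$ on each interval. This is a convex body of dimension $O(\log^2k)$. Take $M=3k^2$.

**The policy $\pi_k^{\rm mon}$.** Let $\rho=k^{-1/6}\log k$, and let $V=\{k^{-3}(1+\rho)^j:j\ge0\}\cap[0,2k]$. Let $K$ consist of the nonincreasing, right-continuous step functions with values in $V$ whose jumps lie at multiples of $k^{-2}$ in $(1/k,k^3]$. Then $|K|\le(k^5+1)^{|V|}$, so $\log|K|=O(\rho^{-1}\log^2k)$. Take $M=4$.

Neither policy depends on $\lambda_0$ or $\phi$.

### 4.3 Cost of the Policies

We measure the error of a prediction $u\in(0,M]$ by
$$d(\lambda,u)=u-\bar\lambda+\lambda\log(\bar\lambda/u),\qquad\text{where }\bar\lambda=\min\{\lambda,M\}.$$
Lemma 2 converts this error into caching cost.

**Lemma 2.** *For $\lambda>0$, $u\in(0,M]$ and $\eta\in(0,1]$,*
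$$\mathbf 1\{u>1\}+\lambda\mathbf 1\{u\le1\}\le(1+\eta)\min\{1,\lambda\}+\frac4\eta\,d(\lambda,u).$$

Put $L=4\log k$. The event that some inter-arrival in the block exceeds 1 splits into a good event $G$, on which $\lambda(\sigma)\le L$, and a bad event $B$, on which $\lambda(\sigma)>L$. Write $\mathbb E_\sigma$ for expectation given the entire history up to $\sigma$, and let
$$D=\mathbb E_\sigma\int_{\mathcal O}d(\lambda,\hat\lambda)\,dt .$$
Lemma 3 bounds the total prediction error for every good history.

**Lemma 3.** *The following hold on $G$.*

1. *If $\phi$ is completely monotone, the first family gives $D=O(\log^3k)$.*
2. *If $\phi$ is nonincreasing, the second family gives $D\le O(\rho^{-1}\log^2k)+2\rho^2\,\mathbb E_\sigma\int_{\mathcal O}\min\{1,\lambda\}\,dt$.*

These bounds contain additive terms, while $\mathrm{opt}$ can be arbitrarily small. Lemma 4 shows that when $\mathrm{opt}$ is small, Phase 2 is rarely reached.

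**Lemma 4.** *If $\phi$ is nonincreasing, then*
$$\Pr(G)=O(\sqrt k\log k)\cdot\mathrm{opt},\qquad \Pr(B)=O(k^{-3}\log k)\cdot\mathrm{opt}.$$

Together the lemmas give our main result.

**Theorem 5.** *There are absolute constants $C$ and $k_0$ such that the following hold for all $k\ge k_0$ and every stationary Hawkes process.*

1. *If $\phi$ is completely monotone, then*
$$\frac{\mathrm{cost}(\pi_k^{\rm cm})}{\mathrm{opt}}\le1+\frac{C\log^2k}{\sqrt{\max\{k\cdot\mathrm{opt},\sqrt k\}}}\le1+\frac{C\log^2k}{k^{1/4}} .$$
2. *If $\phi$ is nonincreasing, then*
$$\frac{\mathrm{cost}(\pi_k^{\rm mon})}{\mathrm{opt}}\le1+\frac{C\log k}{k^{1/6}} .$$

## 5 Limits of Policies with Bounded Memory

The lower bounds in this section allow randomization, pre-warming and any number of keep-alive windows.

### 5.1 Completely Monotone Excitation

Theorem 6 matches the first part of Theorem 5 up to the logarithmic factor, including its dependence on $\mathrm{opt}$ in the range stated below. Its process has a fast component that creates bursts and a slow component that moves the rate of bursts around the caching threshold.

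**Theorem 6.** *There are absolute constants $c>0$ and $k_0$ such that the following hold for all $k\ge k_0$ and $v\in[k^{-1/2},1/2]$.*

1. *There is a stationary Hawkes process, with $\phi$ a positive sum of two exponentials and $v/2\le\mathrm{opt}\le v$, on which every policy with memory $k$ costs at least $(1+c/\sqrt{kv})\,\mathrm{opt}$.*
2. *There are two stationary Hawkes processes with the same exponential $\phi$ such that every policy with memory $k$ costs at least $(1+c/\sqrt{kv})\,\mathrm{opt}$ on one of them.*

Taking $v=k^{-1/2}$ determines the amount of history needed.

**Corollary 6.1.** *As $\varepsilon\to0$, one policy with memory $O(\varepsilon^{-4}\log^8(1/\varepsilon))$ is within a factor $1+\varepsilon$ of optimal on all stationary Hawkes processes with completely monotone excitation. Memory $\Omega(\varepsilon^{-4})$ is necessary on this class even if the policy may depend on the process. If it may not, the same memory is already necessary for exponential excitation.*

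### 5.2 General Excitation

Some assumption on the shape of $\phi$ is needed. If requests trigger others after a long and nearly fixed delay, recent requests say little about when the next burst will come.

**Theorem 7.** *For every $R$ and $k$ there is a stationary Hawkes process, with $\phi$ bounded and compactly supported, on which every policy with memory $k$ costs at least $R\cdot\mathrm{opt}$.*

## 6 Conclusion

We determined, up to logarithmic factors, how much history keep-alive caching needs for stationary Hawkes processes with completely monotone excitation. In the worst case over this class, knowing the process reduces the required history by at most logarithmic factors. For general nonincreasing excitation we have not determined the exponent: our bounds place it between $1/6$ and $1/4$. Our results are asymptotic, and we have not optimized constants or running time. The posterior used by $\pi_k^{\rm cm}$ is log-concave in dimension $O(\log^2k)$, which suggests an implementation by sampling that could be tested on production traces.

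# Appendix

## A Omitted Proofs

We use three standard facts.

**Compensation** [Baccelli and Brémaud, 2003]. For predictable $h\ge0$, we have $\mathbb E\sum_jh(t_j)=\mathbb E\int h\lambda\,dt$. This also holds after a request time, conditionally on the history and under the Palm distribution.

**Clusters** [Hawkes and Oakes, 1974]. Immigrants arrive as a Poisson process of rate $\lambda_0$. Each request at time $s$ independently has children according to a Poisson process of intensity $\phi(\cdot-s)$. A request and its descendants form a cluster, whose size $Z$ is the total progeny of a Galton–Watson tree with Poisson$(a)$ offspring. Given the history up to a stopping time, the later immigrants and the later children of past requests form independent Poisson processes with these same intensities, and each starts an independent cluster.

**Spectrum** [Hawkes, 1971]. For $h\in L^1\cap L^2$, with hats denoting Fourier transforms,
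$$\operatorname{Var}\sum_jh(t_j)=\frac\Lambda{2\pi}\int\frac{|\hat h(\omega)|^2}{|1-\hat\phi(\omega)|^2}\,d\omega\le\frac{\Lambda\|h\|_2^2}{(1-a)^2}. \tag{2}$$

### Proof of Lemma 1

By compensation, the expected number of cold starts is the expected integral of $\lambda$ over the times when the application is not cached. This gives the first claim. The rate $c(t)$ is minimized pointwise by caching when $\lambda(t)>1$. The last two identities are the Palm inversion formula. ∎

### Proof of Lemma 2

Suppose $\lambda\le M$. The inequality $\log(\lambda/u)\ge2(1-\sqrt{u/\lambda})$ gives $d(\lambda,u)\ge(\sqrt\lambda-\sqrt u)^2$. If the left side of the lemma equals $\min\{1,\lambda\}$, we are done. Otherwise it equals $\max\{1,\lambda\}$, and 1 lies between $\lambda$ and $u$. Then
$$\sqrt{\max\{1,\lambda\}}-\sqrt{\min\{1,\lambda\}}=|\sqrt\lambda-1|\le\sqrt{d(\lambda,u)} .$$
The claim follows from $(y+z)^2\le(1+\eta)y^2+(1+1/\eta)z^2$.

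Suppose $\lambda>M$. Since $u\le M$, we have $d(\lambda,u)\ge(\lambda/M)\,d(M,u)\ge0$, which settles the case $u>1$. If $u\le1$, then $d(\lambda,u)\ge(\lambda/M)(\sqrt M-1)^2\ge\lambda/4$. ∎

### Proof of Lemma 3

Fix a history in $G$, and write $\ell(u)$ for the logarithmic loss over all of $\mathcal O$. The set $\mathcal O$ has length at most $k^2$ and contains at most $k$ requests.

**The mixture.** Let $I(t)$ be the denominator of (1), which starts at 1. Between requests, $I'=-\hat\lambda I$ almost everywhere on $\mathcal O$, and $I$ does not change off $\mathcal O$. A request in $\mathcal O$ multiplies $I$ by $\hat\lambda$. Therefore
$$\ell(\hat\lambda)=-\log\int e^{-\ell(\lambda_w)}\,\Pi(dw). \tag{3}$$
For predictable $u$ with values in $[k^{-3},M]$, compensation gives
$$\mathbb E_\sigma[\ell(u)-\ell(\bar\lambda)]=\mathbb E_\sigma\int_{\mathcal O}d(\lambda,u)\,dt. \tag{4}$$
All logarithms here are bounded, since $\lambda\ge\lambda_0$.

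**The unseen history.** Define
$$g(x)=\lambda_0+\sum_{t_j<\sigma}\phi(\sigma+x-t_j).$$
This function is nonincreasing, with $\lambda_0\le g\le\lambda(\sigma)\le L$. It is completely monotone if $\phi$ is. For $t\in\mathcal O$,
$$\lambda(t)=g(t-\sigma)+\sum_{\sigma\le t_j<t}\phi(t-t_j). \tag{5}$$
There are at most $k$ terms in (5), and every argument exceeds $1/k$. Monotonicity gives $\phi(x)\le1/x$, so every term is at most $k$.

Call a request after $\sigma$ a *root* if it is an immigrant or a child of a request before $\sigma$. The roots form a Poisson process of intensity $g(\cdot-\sigma)$. If the $r$-th root arrives at $\sigma+s_r$, then
$$\mathbb E_\sigma\int_0^{s_r}g=r. \tag{6}$$

Let $\lambda^+\ge\lambda$ be obtained from (5) by replacing each argument $x$ with $\min\{x,k^3\}$. Then
$$\lambda^+-\lambda\le g(k^3)\,\mathbf 1\{t_k-\sigma>k^3\}+k^{-2}.$$
If $t_k-\sigma>k^3$, then $s_k>k^3$, and so $\int_0^{s_k}g\ge k^3g(k^3)$. By (6) and Markov's inequality, this has probability at most $1/(k^2g(k^3))$. Hence
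$$\mathbb E_\sigma\int_{\mathcal O}(\lambda^+-\lambda)\,dt\le2. \tag{7}$$

**Part 1.** Let $\psi$ be $g$ or $\phi$, and put $F=-\psi'$. As a mixture of exponentials, $F$ is analytic on $\operatorname{Re}z>0$ and satisfies $|F(z)|\le F(\operatorname{Re}z)$. For $y\ge1/k$, on the disc with center $3y/2$ and radius $y$,
$$|F|\le F(y/2)\le\frac{\psi(y/4)}{y/4}\le16k^2 .$$
By Cauchy's estimates, the first $n$ Taylor terms at $3y/2$ approximate $F$ on $[y,2y]$ to within $32k^22^{-n}\le k^{-6}/2$. Adding $k^{-6}/2$ gives a piecewise polynomial $p$ with $F\le p\le F+k^{-6}$. With $b=\psi(k^3)$ we obtain $f\in K$ such that
$$0\le f(x)-\psi(\min\{x,k^3\})\le k^{-3}.$$
Let $w^*$ be the pair of these approximations to $g$ and $\phi$.

The cap $M=3k^2$ is not reached on $\mathcal O$ by $\lambda$ or by any candidate. Thus $\bar\lambda=\lambda$, and $\lambda_w$ is affine in $w$. We have $\lambda\le\lambda_{w^*}\le\lambda^++(k+1)k^{-3}$, so (7) gives
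$$\mathbb E_\sigma[\ell(\lambda_{w^*})-\ell(\lambda)]\le4 .$$

Let $\theta=k^{-4}$. The set $(1-\theta)w^*+\theta K^2$ lies in $K^2$ and has prior mass $\theta^{2\dim K}$. Each $w$ in it satisfies $(1-\theta)\lambda_{w^*}\le\lambda_w\le\lambda_{w^*}+\theta M$. Therefore
$$\ell(\lambda_w)-\ell(\lambda_{w^*})\le\theta Mk^2-k\log(1-\theta)\le4 .$$
By (3) and (4), $D\le8+8\dim K\cdot\log k=O(\log^3k)$.

**Part 2.** Again let $\psi$ be $g$ or $\phi$. Let $x^-$ be the largest multiple of $k^{-2}$ not exceeding $\min\{x,k^3\}$. Let $f(x)$ be the least element of $V$ that is at least $\psi(x^-)$. Then $f\in K$ and
$$\psi(x)\le f(x)\le(1+\rho)\psi(x^-)+k^{-3}.$$
Telescoping over the grid gives
$$\int_{1/k}^\infty\big(\psi(x^-)-\psi(\min\{x,k^3\})\big)\,dx\le k^{-2}\psi(1/k)\le1/k .$$
Let $w^*$ be the resulting pair. Summing over the terms of (5) and using (7), we get
$$\bar\lambda\le\lambda_{w^*}\le(1+\rho)\lambda+e,\qquad\text{where } e\ge0\ \text{ and }\ \mathbb E_\sigma\int_{\mathcal O}e\,dt\le8 .$$

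If $\lambda\ge4$, then $\lambda_{w^*}=\bar\lambda=4$ and $d(\lambda,\lambda_{w^*})=0$. If $\lambda<4$, we use that $u\mapsto u-\lambda-\lambda\log(u/\lambda)$ has derivative in $[0,1]$ for $u\ge\lambda$. This gives
$$d(\lambda,\lambda_{w^*})\le\lambda\rho^2/2+e\le2\rho^2\min\{1,\lambda\}+e .$$
Finally, (3) gives $\ell(\hat\lambda)\le\ell(\lambda_{w^*})+2\log|K|$. Applying (4) to $\hat\lambda$ and to $\lambda_{w^*}$ completes the proof. ∎

### Proof of Lemma 4

**The good event.** Let $q=1-\mathbb Ee^{-Z/k}$. The branching recursion gives $1-q=e^{-1/k-aq}$, so
$$1/k=-\log(1-q)-aq\ge q^2/2 .$$
Put $r=\lfloor\sqrt k/5\rfloor$. For independent copies $Z_0,\dots,Z_{r-1}$ of $Z$, Markov's inequality gives
$$\Pr\Big(\sum_jZ_j>k\Big)\le\frac{1-(1-q)^r}{1-e^{-1}}\le\frac{r\sqrt{2/k}}{1-e^{-1}}<\frac12. \tag{8}$$

Fix a history in $G$, and take $g$ and the roots as in the previous proof. Let $Z_0$ be the size of the cluster started by the request at $\sigma$, and let $Z_j$ be the size of the cluster started by the $j$-th root. These sizes are independent of each other and of the root times.

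The interval $(\sigma,\sigma+s_r]$ ends with a request and contains at most $Z_0+\dots+Z_{r-1}$ requests. If this sum is at most $k$, then $\sigma+s_r\le t_{i+k}$. Moreover, $\min\{1,\lambda(\sigma+x)\}\ge g(x)/L$. By (6), (8) and independence,
$$\mathbb E_\sigma\int_\sigma^{t_{i+k}}\min\{1,\lambda\}\,dt\ge\frac r{2L}.$$
Since $i+k\le2k$, Lemma 1 gives $2k\cdot\mathrm{opt}\ge\Pr(G)\,r/(2L)$. This is the first bound.

**The bad event.** Let $h_j$ and $S_j$ be the hazard rate and survival function of $x_j$ given the history. The hazard is nonincreasing. So on $B$ there is some $j\le k$ with $x_j>1$ and $h_j(1)>L$. Whenever $h_j(1)>L$, the conditional optimal cost of the $j$-th inter-arrival is at least
$$\int_0^1S_j(x)\,dx\ge S_j(1)\int_0^1e^{L(1-x)}\,dx=S_j(1)\,\frac{k^4-1}L .$$
Hence
$$\Pr(B)\le\sum_{j=1}^k\mathbb E\big[S_j(1)\mathbf 1\{h_j(1)>L\}\big]\le\frac{kL}{k^4-1}\,\mathrm{opt}.\qquad∎$$

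### Proof of Theorem 5

We compare the two-phase procedure with the optimal policy on one block. Since $\phi$ is nonincreasing, the optimal policy uses one window starting at age 0. Its realized cost on an inter-arrival of length $x$ is therefore at least $\min\{x,1\}$.

Phase 1 pays $x$ when $x\le1$, and pays 2 on the inter-arrival that ends it. So it costs no more than the optimal policy does, except for at most 1 on $G\cup B$. On $B$, Phase 2 costs at most $(k-1)(k+1)$.

On $G$ we split Phase 2 by age and use Lemma 1.

- Ages up to $1/k$ cost at most 1 in total.
- At ages above $k$, the expected excess over the optimal policy in the $j$-th inter-arrival is
$$\int_k^\infty(h_j-1)_+S_j\,dx\le S_j(k)\,\mathbf 1\{h_j(k)>1\}\le e^{-k}.$$
These terms sum to at most 1.
- On $\mathcal O$, Lemma 2 applies with $u=\hat\lambda$.

For every $\eta\in(0,1]$ we obtain
$$k\cdot\mathrm{cost}(\pi)\le(1+\eta)\,k\cdot\mathrm{opt}+\mathbb E\Big[\mathbf 1_G\Big(3+\frac{4D}\eta\Big)\Big]+k^2\Pr(B). \tag{9}$$
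By Lemma 4, the last term is at most $\mathrm{opt}$.

For part 1, let $W=\max\{k\cdot\mathrm{opt},\sqrt k\}$. We have $W\le k$, since never caching costs 1 per request. Lemma 4 and $\Pr(G)\le1$ give $\Pr(G)/(k\cdot\mathrm{opt})=O(\log k/W)$. By (9) and Lemma 3,
$$\frac{\mathrm{cost}(\pi_k^{\rm cm})}{\mathrm{opt}}\le1+\eta+\frac1k+O\Big(\frac{\log^4k}{\eta W}\Big).$$
Take $\eta=\log^2k/\sqrt W$. This choice enters only the analysis.

For part 2, take $\eta=\rho$. By (9) and Lemmas 3 and 4,
$$\frac{\mathrm{cost}(\pi_k^{\rm mon})}{\mathrm{opt}}\le1+9\rho+\frac1k+O\Big(\frac{\log^3k}{\rho^2\sqrt k}\Big)=1+O(\rho).\qquad∎$$

### Proof of Theorem 6

We work under the time-stationary distribution. Set
$$A=500,\qquad\delta=10^{-4},\qquad T=Akv,\qquad\Delta=\frac{\delta}{\sqrt{kv}},\qquad\gamma=4v\Delta^2,\qquad\alpha=\frac{\gamma v}2 .$$

**Part 1.** Take $\lambda_0=1/2$ and
$$\phi(x)=\alpha e^{-\gamma x}+(1-v)\beta e^{-\beta x},$$
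where $\beta$ is sufficiently large in terms of $k$ and $v$. Then $a=1-v/2$ and $\Lambda=1/v$. Since $\lambda\ge1/2$, Lemma 1 gives $v/2\le\mathrm{opt}\le v$.

Write $\lambda=X+Y$, where $X(t)=\frac12+\sum_{t_j<t}\alpha e^{-\gamma(t-t_j)}$ is the slow part and $Y$ is the fast part. Then $\mathbb EX=1$ and $\mathbb EY\le\Lambda$. We establish four properties.

*(i) The slow part falls on both sides of the threshold.* As $\beta\to\infty$,
$$\frac{|\alpha/(\gamma+i\omega)|^2}{|1-\hat\phi(\omega)|^2}\longrightarrow\frac{(\gamma/2)^2}{(\gamma/2)^2+\omega^2}.$$
Since $|1-\hat\phi|\ge v/2$, dominated convergence in (2) gives
$$\operatorname{Cov}(X(0),X(t))\longrightarrow\frac\gamma{4v}e^{-\gamma|t|/2}=\Delta^2e^{-\gamma|t|/2}. \tag{10}$$

The variable $X(0)-1/2$ is a sum over the Poisson process of immigrants' clusters. A cluster of size $Z$ contributes at most $\alpha Z$. The integral of its contribution over its starting time is $\alpha Z/\gamma$. The Borel distribution of $Z$ has $\mathbb EZ^3=O((1-a)^{-5})$. So the third cumulant of $X(0)$ is at most
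$$\lambda_0\alpha^3\,\mathbb EZ^3/\gamma=O(\gamma^2/v^2)=O(\Delta^4).$$
The contributions are nonnegative, so the exponential formula for Poisson sums gives
$$\mathbb Ee^{is(X(0)-1)/\Delta}=\exp\Big(-\frac{s^2\operatorname{Var}X(0)}{2\Delta^2}+O(|s|^3\Delta)\Big).$$
Now $\Delta\le k^{-1/4}$. Thus, for $\beta$ large enough, $(X(0)-1)/\Delta$ tends to a standard normal as $k\to\infty$, uniformly in $v$. By stationarity, for large $k$ each of the events
$$E_+=\{X(-T)\ge1+\Delta\},\qquad E_-=\{X(-T)\le1-\Delta\}$$
has probability at least $0.15$.

*(ii) The intensity at time 0 is close to $X(-T)$.* We have $\gamma T=4Av\delta^2\le2A\delta^2$. By (10), $\mathbb E(X(0)-X(-T))^2\le3A\delta^2\Delta^2$ for large $\beta$.

Also, $Y(0)\to0$ in probability as $\beta\to\infty$. Indeed, $[-\beta^{-1/2},0)$ contains a request with probability at most $\Lambda\beta^{-1/2}$, and earlier requests contribute at most $\Lambda e^{-\sqrt\beta}$ in expectation. With Chebyshev's inequality, this shows that $|\lambda(0)-X(-T)|\le\Delta/2$ with probability at least $0.99$.

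*(iii) The policy sees only $[-T,0)$.* The number of requests in this interval has mean $Ak$. By (2), its variance is at most $4Ak/v^2\le4Ak^2$. So it is less than $k$ with probability at most $4A/(A-1)^2<0.01$.

Outside this event, the decision at time 0 of a policy with memory $k$ is a function of the requests in $[-T,0)$ and independent randomness. Call this function $\pi'$, and set $\pi'=0$ when the interval has fewer than $k$ requests.

*(iv) That interval says little about $X(-T)$.* Given the earlier history, the requests in $[-T,0)$ form a Hawkes process started empty, with excitation $\phi$ and background intensity
$$\tfrac12+\big(X(-T)-\tfrac12\big)e^{-\gamma(t+T)}+Y(-T)e^{-\beta(t+T)} .$$
Let $Q$ be this law when $X(-T)=1$ and $Y(-T)=0$.

By the cluster representation, deleting the last term changes the law by at most $Y(-T)/\beta$ in total variation. Replacing $X(-T)$ by 1 then changes the intensity along any fixed path by at most $|X(-T)-1|$. The relative entropy between point processes with intensities $u$ and $u'$ is
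$$\mathbb E\int\Big(u\log\frac u{u'}-u+u'\Big)dt\le\mathbb E\int\frac{(u-u')^2}{u'}\,dt .$$
Here $u'\ge1/2$, so this is at most $2T(X(-T)-1)^2$. By Pinsker's inequality, the expected total variation distance of the conditional law from $Q$ is at most
$$\Lambda/\beta+\sqrt{T\operatorname{Var}X(0)} .$$
This tends to $\delta\sqrt A<0.01$ as $\beta\to\infty$. So the joint law of $X(-T)$ and the requests in $[-T,0)$ is within $0.01$ of the product of the law of $X(-T)$ with $Q$.

We now combine the four properties. Under the product law, (i) gives
$$\Pr(E_+,\pi'=0)+\Pr(E_-,\pi'=1)\ge0.15 .$$
By (ii), (iii) and (iv), with probability at least $0.1$ the actual policy makes the wrong decision at time 0 while $|\lambda(0)-1|\ge\Delta/2$. A wrong decision raises $c(0)$ by $|\lambda(0)-1|$. By Lemma 1,
$$\Lambda\,(\mathrm{cost}(\pi)-\mathrm{opt})\ge\Delta/20,\qquad\Lambda\cdot\mathrm{opt}\le1 .$$
This proves part 1 with $c=\delta/20$.

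**Part 2.** Take $\phi(x)=(1-v)\beta e^{-\beta x}$, and let $\lambda_0=1\pm\Delta$ with a uniformly random sign. We repeat the argument with $X\equiv\lambda_0$.

Property (i) is immediate, and (ii) needs only $Y(0)\to0$. For (iii), under either sign the count has mean at least $0.9Ak$ and variance at most $2Ak^2$. So it is less than $k$ with probability below $0.01$. For (iv), take $Q$ to have constant background 1.

The excess cost per unit time, averaged over the sign, is again at least $\Delta/20$. It is therefore at least $\Delta/20$ for one of the two signs, and $\Lambda\cdot\mathrm{opt}\le1$ for both. ∎

### Proof of Theorem 7

Let $q_j$ be the probability that generation $j$ of a cluster is nonempty. Then $q_0=1$ and $q_{j+1}=1-e^{-aq_j}$. At $a=1$ this gives $q_{j+1}\ge q_j/(1+q_j)$, and hence $q_j\ge1/(j+1)$. By continuity in $a$, we can fix $m$ and $a<1$ with $\sum_{j=0}^mq_j\ge4R$.

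Take $\lambda_0=1-a$, so that $\Lambda=1$. For a delay $\tau>2m$, let
$$\phi=(a/\lambda_0)\,\mathbf 1_{[\tau,\tau+\lambda_0]} .$$
The intensity at time 0 exceeds $\lambda_0$ only if a request falls in $[-\tau-\lambda_0,-\tau]$. This has probability at most $\lambda_0$. By Lemma 1, $\mathrm{opt}\le2\lambda_0$.

Call the earliest request in a nonempty generation $j\le m$ of an immigrant's cluster a *leader*. Leaders have rate $r=\lambda_0\sum_{j=0}^mq_j$, and $r\le\Lambda=1$. For an immigrant at time $s$, generation $j$ lies in $[s+j\tau,\,s+j\tau+j\lambda_0]$. So no request of a leader's own cluster falls in the $\tau/2$ time units before it.

By the Mecke formula [Last and Penrose, 2017], the other clusters, seen from a typical leader, form a time-stationary copy of the process. Let $\zeta$ be the probability that this copy has fewer than $k$ requests in $[-\tau/2,0)$. The immigrants alone make $\zeta\le1/2$ once $\tau$ is large.

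Consider a policy with memory $k$ that caches for a fraction $p$ of the time. Except with probability $\zeta$, the last $k$ requests before a leader are the last $k$ requests of the stationary copy. A leader therefore has a warm start with probability at most $p+\zeta$. Counting memory and the cold starts of leaders,
$$\mathrm{cost}(\pi)\ge p+r(1-p-\zeta)\ge r(1-\zeta)\ge2R\lambda_0\ge R\cdot\mathrm{opt}.\qquad∎$$
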